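# A polynomial proximal bundle method and the best possible rate of null-steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa and Lemaréchal showed that the proximal bundle method converges with any models satisfying three inequalities. We determine how fast the best such models can be, when they are built from the answers of a subgradient oracle. For Lipschitz convex functions on $\mathbb R^d$, we construct models whose null-steps compute the prox-point with relative accuracy $\varepsilon$ in $O(d^6\log^2(d/\varepsilon))$ oracle calls. If the prox-parameter is doubled at each descent-step, the whole method has oracle complexity polynomial in $d$ and $\log(1/\varepsilon)$. The square of the logarithm is unavoidable for $d\ge2$: on one fixed function, the error after $k$ null-steps is at least $\frac12\exp(-10\sqrt k)$, whatever the models. Finally, with bounded prox-parameters and in large dimension, no choice of models improves Kiwiel's bound $O(\varepsilon^{-3})$.

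*AMS Subject Classification:* 65K05, 90C25, 90C60.

*Key words:* Nondifferentiable optimization, bundle algorithms, proximal point, oracle complexity.

## Introduction

A bundle method replaces the objective function in the prox-iteration by a model. Extending Kiwiel's aggregation technique [8], Correa and Lemaréchal [1] isolated what convergence requires of this model: it must lie below the function and, after a null-step, above the last cut and the last aggregate. They expressed reservations about the usual cutting-plane choices, and noted the lack of an alternative [1, Remark 4.2]. We ask how good a model obeying their conditions can be. For Lipschitz convex functions on $\mathbb R^d$, and models built from oracle answers, we prove the following.

(i) There is a choice of models for which $O(d^6\log^2(d/\varepsilon))$ null-steps give the prox-point with relative accuracy $\varepsilon$ (Theorem 4.2). With doubling prox-parameters, the method comes within $\varepsilon$ of any value $f(z)$ in a number of calls that is polynomial in $d$ and polylogarithmic in $1/\varepsilon$ and in the distance to $z$ (Corollary 4.3). No minimum point is assumed.

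(ii) For $d\ge2$, no choice of models makes the null-steps converge linearly on all functions, and the order $\log^2(1/\varepsilon)$ is exact (Theorem 5.1).

(iii) If the prox-parameters are bounded and the dimension is large, every choice needs order $\varepsilon^{-3}$ calls in the worst case (Proposition 5.2).

The published bounds for general Lipschitz functions are powers of $1/\varepsilon$. They are of order $\varepsilon^{-1}$ for solving one prox-problem in value, $\varepsilon^{-3}$ for minimization with a constant parameter [10, 3], and $\varepsilon^{-2}$ with tuned parameters or a modified test [3, 12]; see also [5]. Linear rates are known under extra structure, such as piecewise smoothness [13] or, in the dual setting, polyhedrality [11]. Methods based on centers of gravity, ellipsoids or volumetric centers [14, 15] are polynomial, but they lie outside the scheme of [1]; so do bundle methods that change the metric, such as [9]. Our rule keeps the Euclidean prox-term, the classical descent test and the conditions of [1]. The dimension-free bounds of [3] therefore remain valid for it.

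Two ideas are borrowed. Treating aggregates as averages of quadratic minorants follows [4]. Measuring progress by a determinant, updated after a series of relaxation steps, comes from rescaled perceptron algorithms [6, 7, 2]. The difficulty here is that trial points cannot be placed freely: each move must be paid for by an increase of a lower bound. Our device is to keep the aggregate deliberately too low, and to spend the difference on exploration.

## 1. Basic results

Let $f:\mathbb R^d\to\mathbb R$ be convex, with Lipschitz constant $M$. At a point $y$, an oracle returns $f(y)$ and some $g\in\partial f(y)$, and hence the *cut* $f(y)+\langle g,\cdot-y\rangle$.

**Algorithm 1.1** (see [1, Algorithm 4.1]). Fix $m\in\,]0,1[$ and $x_1$. Given the prox-center $x=x_n$ and $t=t_n>0$, set $y_0=x$ and $k=1$.

*Step 1.* Choose a finite convex function $\varphi_k$. Let $y_k$ minimize $\varphi_k+\frac1{2t}\|\cdot-x\|^2$, and call the oracle at $y_k$.

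*Step 2.* If
$$f(x)-f(y_k)\ge m[f(x)-\varphi_k(y_k)],\tag{1.1}$$
set $x_{n+1}=y_k$ and start again from this center (descent-step). Otherwise increase $k$ by 1 and go to Step 1 (null-step).

Denote by $c_k$ the cut at $y_k$, and by $l_k:=\varphi_k(y_k)+\langle (x-y_k)/t,\cdot-y_k\rangle$ the aggregate. The conditions of [1] are $\varphi_k\le f$ and
$$\varphi_{k+1}\ge\max\{l_k,c_k\}\quad\text{after a null-step.}\tag{1.2}$$
We call *black-box rule* any way of choosing models that satisfies (1.2) and
$$\varphi_k\le\text{the maximum of all cuts obtained so far.}\tag{1.3}$$
This maximum is itself a convex function consistent with the oracle's answers. Thus (1.3) is the only way to guarantee $\varphi_k\le f$ from these answers.

Until Corollary 4.3, the center $x$ is fixed and the test (1.1) is suppressed. Replacing $f$ by $tf$, we take $t=1$. Set
$$F:=f+\tfrac12\|\cdot-x\|^2,\qquad \bar F:=\min F,\qquad \bar y:=\operatorname{argmin}F.$$
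A *paraboloid* is a function $D+\frac12\|\cdot-z\|^2$; it has *vertex* $z$ and *height* $D$. Convex combinations of paraboloids are paraboloids, and the difference of two paraboloids is affine. We use
$$q_k:=c_k+\tfrac12\|\cdot-x\|^2,\qquad \Phi_k:=\max\{q_0,\dots,q_k\},$$
$$a_k:=l_k+\tfrac12\|\cdot-x\|^2=D_k+\tfrac12\|\cdot-y_k\|^2.$$
Call the paraboloid $a_{k+1}$ *admissible* if
$$a_{k+1}\le\Phi_k\quad\text{and}\quad D_{k+1}\ge\max\{a_k(y_{k+1}),q_k(y_{k+1})\}.\tag{1.4}$$

**Lemma 1.2.** *A black-box rule started at $x$ produces $a_1\le q_0$ and admissible $a_2,a_3,\dots$ Conversely, every admissible sequence with $a_1=q_0$ comes from a black-box rule whose models have at most three affine pieces.*

**Proof.** The first assertion follows from (1.2), (1.3) and $l_k\le\varphi_k$. For the second, take $\varphi_1=c_0$ and $\varphi_{k+1}=\max\{a_k,q_k,a_{k+1}\}-\frac12\|\cdot-x\|^2$. By (1.4), the maximum of these three paraboloids is minimal at $y_{k+1}$, with value $D_{k+1}$. □

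For an admissible sequence, $D_k$ is nondecreasing, and $a_k(\bar y)\le\bar F$ gives
$$\tfrac12\|y_k-\bar y\|^2\le\bar F-D_k.\tag{1.5}$$
Every paraboloid below $F$ has its vertex within distance $M$ of $x$. If $a_1=q_0$, then $\bar F-D_1\le F(x)-D_1\le M^2/2$.

Two choices of $a_{k+1}$ are always admissible. The *maximal* one is
$$\check a_k:=P_k+\tfrac12\|\cdot-p_k\|^2,\qquad\text{where } P_k:=\min\Phi_k=\Phi_k(p_k).$$
The *minimal* one is $\hat a_k:=\hat D_k+\frac12\|\cdot-\hat y_k\|^2$, where $\hat y_k$ minimizes $\max\{a_k,q_k\}$, with value $\hat D_k$. Our rule will be governed by the difference
$$\sigma_k:=P_k-\hat D_k\ge0.$$
We also need the affine function $h_k:=q_k-a_k$, its gradient $G_k$, and $\delta_k:=h_k(y_k)=F(y_k)-D_k$. Note that $\|G_k\|\le2M$.

Fix the constants
$$\eta:=\frac{10^{-5}}d,\qquad \rho:=1-5000\eta=1-\frac1{20d},\qquad N:=\frac{200d}{\eta^3}.$$
The iterations will be grouped in *phases*. Consider a phase starting at index $k_0$, and add a constant to $f$ so that $D_{k_0}=0$. Put $\Delta:=\bar F-D_{k_0}$ and $U_k:=\min_{k_0\le i\le k}F(y_i)\ge\Delta$. An index $k\ge k_0$ is *slow* if
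$$P_k<\eta U_k.\tag{1.6}$$
If $k$ is not slow, the maximal choice gives $\bar F-D_{k+1}\le(1-\eta)\Delta$. The problem is therefore to limit the number of slow indices. Sections 2 and 3 take place within one phase.

**Lemma 1.3.** *Let $k$ be slow. Then $\delta_k\ge F(y_k)/2$ and $0\le D_k\le P_k<2\eta\delta_k$. With $\beta_k:=\delta_k/\|G_k\|^2$, we have*
$$\beta_k<4\eta,\qquad \hat a_k=a_k+\beta_kh_k,\qquad \hat y_k=y_k-\beta_kG_k,\qquad h_k(\hat y_k)=0,$$
$$\|p_k-\hat y_k\|^2\le2\sigma_k,\qquad (\Phi_k-\hat a_k)(p_k)\le\sigma_k,\qquad(\Phi_k-a_k)(p_k)\le2\sigma_k.\tag{1.7}$$

**Proof.** The first assertions follow from $0\le D_k\le P_k<\eta F(y_k)$. For $\beta\in[0,1]$, the paraboloid $a_k+\beta h_k$ has vertex $y_k-\beta G_k$ and height
$$D_k+\beta\delta_k-\tfrac12\beta^2\|G_k\|^2\le P_k<2\eta\delta_k.$$
Taking $\beta=1$ shows that $\|G_k\|^2>\delta_k$. Taking $\beta=\beta_k$ then gives $\beta_k<4\eta$. Since $h_k$ vanishes at the vertex of $a_k+\beta_kh_k$, this paraboloid is $\hat a_k$. Finally,
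$$\sigma_k-\tfrac12\|p_k-\hat y_k\|^2=(\Phi_k-\hat a_k)(p_k)\ge(1-\beta_k)(\Phi_k-a_k)(p_k)\ge0.\qquad\square$$

## 2. Building a reserve

For a symmetric positive semidefinite matrix $A$, write $\|v\|_A:=\langle Av,v\rangle^{1/2}$. We say that $(S,A)$, with $S>0$, is a *reserve* for $a_k$ if the function $\chi:=\Phi_{k-1}-a_k$ satisfies
$$\chi(y)\ge S\quad\text{and}\quad\|y-y'\|_A\le\chi(y)+\chi(y')\qquad\text{for all }y,y'.\tag{2.1}$$
Thus $a_k$ could be raised by $S$, and $A$ records the directions in which the sublevel sets of $\chi$ are thin. Progress will be measured by
$$\Pi(S,A):=S^d\det(SI+A).$$
We have $S\le\bar F-D_k\le M^2/2$. Since $\chi$ is $2M$-Lipschitz, letting $y\to\infty$ in (2.1) gives $\|v\|_A\le2M\|v\|$. Hence every reserve satisfies
$$\Pi(S,A)\le(3M^4)^d.\tag{2.2}$$

Whenever the maximal choice is better than the minimal one, half of the difference can be set aside.

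**Lemma 2.1** (saving step). *Let $k$ be slow. Set*
$$\gamma:=\frac{\max\{0,h_k(y_k)+h_k(p_k)\}}{\|G_k\|^2},\qquad y_{k+1}:=\tfrac12(p_k+y_k-\gamma G_k),\qquad D_{k+1}:=a_k(y_{k+1}).$$
*Then $a_{k+1}$ is admissible, and*
$$\Phi_k-a_{k+1}\ge\tfrac12\sigma_k+\tfrac14(\Phi_k-a_k).\tag{2.3}$$

**Proof.** Since $h_k(p_k)\le P_k-D_k\le\delta_k$, we have $\gamma\le2\beta_k\le\frac12$. Moreover $h_k(y_{k+1})\le0$, with equality if $\gamma>0$. This gives the second inequality of (1.4).

The paraboloid $\Theta:=\frac12(\check a_k+a_k+\gamma h_k)$ has vertex $y_{k+1}$. So $\Theta-a_{k+1}$ is the constant $\frac12(\check a_k-a_k)(y_{k+1})$. We show that this constant is at least $\sigma_k/2$.

If $\gamma=0$, it equals $\frac12(P_k-D_k)\ge\sigma_k/2$. If $\gamma>0$, then $y_{k+1}$ is the midpoint of $\hat y_k$ and the projection of $p_k$ onto the hyperplane $\{h_k=0\}$. Hence $\|y_{k+1}-\hat y_k\|\le\|y_{k+1}-p_k\|$, and
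$$(\check a_k-a_k)(y_{k+1})=(\check a_k-\hat a_k)(y_{k+1})\ge\sigma_k.$$
Since $\Phi_k-\Theta\ge\frac12(1-\gamma)(\Phi_k-a_k)$, we obtain (2.3), and in particular $a_{k+1}\le\Phi_k$. □

A phase begins without a reserve. The next result will show that minimal steps soon produce a usable $\sigma_k$. For slow $k$, put $s_k:=\min_{k_0\le i\le k}\|y_i-\hat y_i\|$. Because $\|y_i-\hat y_i\|=\delta_i/\|G_i\|$,
$$\Delta/(4M)\le s_k\le2M.\tag{2.4}$$

**Lemma 2.2.** *Suppose that each $j\in\{k,\dots,k+d\}$ is slow, with $\sigma_j<\eta^2s_j^2$ and $a_{j+1}=\hat a_j$. Then $s_{k+d}<s_k/2$.*

**Proof.** Assume that $s:=s_{k+d}\ge s_k/2$, so that $\sigma_j\le4\eta^2s^2$ for all these $j$. Set $b_i:=y_i-y_{i+1}$. Then $\|b_i\|\ge s$ and $a_{i+1}-a_i=\langle b_i,\cdot-y_{i+1}\rangle$.

For $k\le i\le j\le k+d$, we have $\Phi_j-a_{i+1}\ge(1-4\eta)(\Phi_j-a_i)$. Since $(1-4\eta)^{d+1}\ge\frac12$, (1.7) shows that $(\Phi_j-a_i)(p_j)$ and $(\Phi_j-a_{i+1})(p_j)$ both lie in $[0,2\sigma_j]$. Subtract them, and use $\|p_j-y_{j+1}\|^2\le2\sigma_j$:
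$$|\langle b_i,y_{j+1}-y_{i+1}\rangle|\le2\sigma_j+\|b_i\|\sqrt{2\sigma_j}\le3\eta s\|b_i\|.$$
For $i<j$, this inequality at $j$ and at $j-1$ gives $|\langle b_i,b_j\rangle|\le6\eta\|b_i\|\|b_j\|$. The Gram matrix of the $d+1$ vectors $b_i/\|b_i\|$ is then strictly diagonally dominant, which is impossible in $\mathbb R^d$. □

## 3. Spending the reserve

Let $(S,A)$ be a reserve for $a:=a_j$. A *round* consists of at most $N$ steps, $k=j,\dots,j+N-1$. It continues as long as
$$k\text{ is slow}\quad\text{and}\quad\sigma_k\le128S.\tag{3.1}$$
Define
$$e:=\frac{\eta S}N,\qquad\omega:=\frac{\eta^2}{2S}\|\cdot-p_j\|_A^2,\qquad\Theta_j:=a+\omega.$$
At step $k$, let $y(\alpha)$ minimize $(1-\alpha)\Theta_k+\alpha q_k$. Choose $\alpha_k\in\,]0,1[$ such that
$$\alpha_kh_k(y(\alpha_k))=-e,\tag{3.2}$$
and set
$$\Theta_{k+1}:=(1-\alpha_k)\Theta_k+\alpha_kq_k,\qquad y_{k+1}:=y(\alpha_k),\qquad D_{k+1}:=a_k(y_{k+1}).$$
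A minimal step would stop on the hyperplane $\{h_k=0\}$. This step crosses it, at the price $e$.

We can write
$$\Theta_k=\lambda_k(a+\omega)+\sum_{j\le i<k}w_{ik}q_i,\qquad\lambda_k=\prod_{j\le i<k}(1-\alpha_i),\qquad w_{ik}=\alpha_i\prod_{i<l<k}(1-\alpha_l),$$
where $\lambda_k+\sum_iw_{ik}=1$. For $k>j$, set $V_k:=\min\Theta_k=\Theta_k(y_k)$ and $u_k:=\lambda_k\nabla\omega(y_k)$. The function $\Theta_k$ need not lie below $F$, so admissibility requires a proof.

**Lemma 3.1.** *Let $j\le k<j+N$, and let (3.1) hold at the indices $j,\dots,k$. Then $\alpha_k$ exists, $a_{k+1}$ is admissible, and*
$$|\langle u_{k+1},v\rangle|\le17\eta\|v\|_A\quad\text{for all }v,\tag{3.3}$$
$$\lambda_{k+1}\ge1-44\eta,\tag{3.4}$$
$$\Phi_k-a_{k+1}\ge\rho(\Phi_k-a)+\sum_{i=j}^kw_{i,k+1}|q_i-a|.\tag{3.5}$$

**Proof.** We argue by induction on $k$, and write $\chi:=\Phi_{j-1}-a$. Note that $e\le S\le P_j\le P_k<\delta_k$.

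The continuous function $\alpha h_k(y(\alpha))$ vanishes at $0$. At $1$ it equals $\delta_k-\|G_k\|^2\le-\delta_k<-e$. Hence $\alpha_k$ exists. Since $h_k(y_{k+1})<0$, the second inequality of (1.4) holds, and therefore $D_{k+1}\ge\hat D_k$. The first inequality of (1.4) will follow from (3.5).

We have $\Theta_j\ge a_j$. If $\Theta_k\ge a_k-(k-j)e$, then (3.2) gives $V_{k+1}\ge D_{k+1}-(k+1-j)e$. Strong convexity turns this into
$$\Theta_{k+1}\ge a_{k+1}-(k+1-j)e\ge a_{k+1}-\eta S,\tag{3.6}$$
which thus holds throughout the round.

*Proof of (3.3).* The induction hypothesis (3.5) and $\Phi_k\ge\Phi_{k-1}$ give $\Phi_k-a_k\ge\frac12(\Phi_k-a)$; for $k=j$ this is trivial. From (1.7) and (3.1),
$$\chi(p_j)\le256S,\qquad\chi(p_k)\le512S,\qquad\text{hence}\quad\|p_k-p_j\|_A\le768S.$$
It follows that $\omega(p_k)\le S\le\chi(p_k)$, and so
$$V_{k+1}\le\Theta_{k+1}(p_k)\le P_k.\tag{3.7}$$
The quadratic function $\Theta_{k+1}$ has Hessian $H_{k+1}:=I+\lambda_{k+1}\eta^2A/S$. Using (3.6), (3.7) and $D_{k+1}\ge\hat D_k$,
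$$\frac{\lambda_{k+1}\eta^2}{2S}\|y_{k+1}-p_k\|_A^2\le P_k-V_{k+1}\le\sigma_k+\eta S\le129S.$$
Consequently
$$\frac{\lambda_{k+1}\eta^2}S\|y_{k+1}-p_j\|_A\le\sqrt{258}\,\eta+768\eta^2\le17\eta,$$
and (3.3) follows from the Cauchy–Schwarz inequality.

*Proof of (3.4).* We first bound $\alpha_j$. The optimality condition for $y_{j+1}$ is $y_{j+1}-y_j+\alpha_jG_j+u_{j+1}=0$. Multiply it by $y_j-y_{j+1}$ and use (3.2):
$$\begin{aligned}\alpha_j\delta_j+e&=\|y_{j+1}-y_j\|^2+2\lambda_{j+1}\omega(y_{j+1})+\langle u_{j+1},p_j-y_j\rangle\\&=2(V_{j+1}-D_j+e)+\langle u_{j+1},p_j-y_j\rangle.\end{aligned}$$
Here $\|p_j-y_j\|_A\le\chi(p_j)+\chi(y_j)\le P_j+\delta_j\le2\delta_j$. By (3.3) and (3.7), $\alpha_j\delta_j\le3P_j+34\eta\delta_j$, so $\alpha_j\le40\eta$.

For $j<i\le k$, the point $y_i$ minimizes $\Theta_i$. Hence $\nabla\Theta_{i+1}(y_i)=\alpha_iG_i$ and $y_i-y_{i+1}=\alpha_iH_{i+1}^{-1}G_i$. Now (3.2) reads
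$$\alpha_i^2\langle H_{i+1}^{-1}G_i,G_i\rangle=\alpha_i\delta_i+e.\tag{3.8}$$
Since $\delta_i\le F(y_i)$, we obtain
$$V_{i+1}=(1-\alpha_i)V_i+\alpha_iF(y_i)-\tfrac12(\alpha_i\delta_i+e)\ge(1-\alpha_i)V_i+\tfrac12\alpha_iU_k-e.$$
Start this recurrence from $V_{j+1}\ge-e$. With $\pi:=\prod_{j<i\le k}(1-\alpha_i)$, it gives
$$\tfrac12(1-\pi)U_k\le V_{k+1}+Ne\le2P_k<2\eta U_k.$$
Thus $\pi\ge1-4\eta$, and $\lambda_{k+1}=(1-\alpha_j)\pi$ satisfies (3.4).

*Proof of (3.5).* In $\Theta_{k+1}$, replace $\omega$ by its linearization at $y_{k+1}$. The result is the paraboloid with vertex $y_{k+1}$ and height $V_{k+1}$:
$$a_{k+1}+V_{k+1}-D_{k+1}=\lambda_{k+1}a+\sum_iw_{i,k+1}q_i+\langle u_{k+1},\cdot-p_j\rangle-\lambda_{k+1}\omega(y_{k+1}).\tag{3.9}$$
By (3.3) and (2.1), $\langle u_{k+1},\cdot-p_j\rangle\le17\eta(\chi+256S)\le4369\eta\chi$. By (3.6), $D_{k+1}-V_{k+1}\le\eta\chi$. Since $\chi\le\Phi_k-a$,
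$$\Phi_k-a_{k+1}\ge(\lambda_{k+1}-4370\eta)(\Phi_k-a)+\sum_iw_{i,k+1}(\Phi_k-q_i).$$
Finally, $\Phi_k-q_i\ge|q_i-a|-(\Phi_k-a)$. In view of (3.4), the remaining coefficient of $\Phi_k-a$ is at least $1-4458\eta\ge\rho$. □

The first term in (3.5) shows that $(\rho S,\rho^2A)$ remains a reserve throughout the round. The second term contains what the round has gained.

Suppose that all $N$ steps have been made. Put $T:=SI+A$ and $|b|_*:=\langle T^{-1}b,b\rangle^{1/2}$, and set
$$w_i:=w_{i,j+N},\qquad b_i:=w_i\nabla(q_i-a),\qquad B:=\sum_{b_i\ne0}\frac{b_ib_i^{\mathsf T}}{|b_i|_*},$$
$$S':=\rho S,\qquad A':=\rho^2A+BT^{-1}B.\tag{3.10}$$

**Proposition 3.2.** *After a complete round, $(S',A')$ is a reserve for $a_{j+N}$, and $\Pi(S',A')\ge2\Pi(S,A)$.*

**Proof.** For all $v$,
$$\|v\|_{A'}\le\rho\|v\|_A+|Bv|_*\le\rho\|v\|_A+\sum_i|\langle b_i,v\rangle|.$$
The first assertion therefore follows from (3.5), written at $y$ and at $y'$.

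We next bound $\Omega:=\sum_i|b_i|_*$ from below. By (3.4), $H_{i+1}\succeq\frac{\eta^2}{2S}T$. So (3.8) gives $\alpha_i^2|G_i|_*^2\ge\eta^3/(2N)$ for $i>j$, and
$$\sum_{i>j}\alpha_i|G_i|_*\ge(N-1)\sqrt{\eta^3/(2N)}\ge9\sqrt d.$$
On the other hand, taking gradients in (3.9) yields, for $i>j$,
$$G_i=\nabla(q_i-a)-u_i-\sum_{l<i}w_{li}\nabla(q_l-a).$$
From (3.3), $|u_i|_*\le17\eta$. From (3.4), $w_{li}\le\alpha_l\le2w_l$ and $\sum_i\alpha_i\le88\eta$. Therefore
$$\sum_{i>j}\alpha_i|G_i|_*\le2\Omega+88\eta(17\eta+2\Omega)\le3\Omega+1,$$
and $\Omega\ge2\sqrt d$.

The positive semidefinite matrix $\tilde B:=T^{-1/2}BT^{-1/2}$ has trace $\Omega$. Hence $\det(I+\tilde B^2)\ge1+\Omega^2/d\ge5$. Since $S'I+A'\succeq\rho^2(T+BT^{-1}B)$, we conclude that
$$\Pi(S',A')\ge5\rho^{3d}\,\Pi(S,A)\ge2\Pi(S,A).\qquad\square$$

## 4. The polynomial variant

**Algorithm 4.1** (choice of the models). Set $a_1=q_0$ and start a phase, with no reserve. At iteration $k$, after the oracle call at $y_k$, apply the first relevant case.

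*Case 1: $k$ is not slow.* Take $a_{k+1}=\check a_k$. Start a new phase at $k+1$, with no reserve.

*Case 2: there is no reserve.* If $\sigma_k<\eta^2s_k^2$, take $a_{k+1}=\hat a_k$. Otherwise make a saving step, set $(S,A)=(\sigma_k/2,0)$, and start a round at $k+1$.

*Case 3: $\sigma_k>128S$.* Make a saving step, replace $(S,A)$ by $(\sigma_k/2,A/32)$, and start a new round at $k+1$.

*Case 4.* Make one step of the current round. If it is the $N$th, update $(S,A)$ by (3.10) and start a new round at $k+1$.

In each case, $\varphi_{k+1}$ is given by Lemma 1.2. The rule uses neither $M$ nor a target accuracy. We state its rate for general $t$.

**Theorem 4.2.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $M$-Lipschitz, and let $\bar y$ minimize $f+\frac1{2t}\|\cdot-x\|^2$. Algorithm 4.1 is a black-box rule. There is an absolute constant $C$ such that, when only null-steps are made and $0<\varepsilon\le\frac12$,*
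$$\|y_k-\bar y\|\le\varepsilon tM\quad\text{and}\quad f(y_k)-\varphi_k(y_k)\le3\varepsilon tM^2\qquad\text{for all }k\ge Cd^6\log^2(d/\varepsilon).$$

**Proof.** Take $t=1$. We check by induction that every round starts with a valid reserve. In Case 2 this follows from (2.3), and in Case 4 from Proposition 3.2. In Case 3, $(\rho S,\rho^2A)$ is a reserve for $a_k$; apply (2.3) and $\rho^2/16\ge1/32$. All steps are then admissible, by Lemmas 2.1 and 3.1.

Consider a phase with initial gap $\Delta>0$; recall that $\Delta\le M^2/2$. By Lemma 2.2 and (2.4), it contains $O(d\log(M^2/\Delta))$ iterations of Case 2. If a first reserve is created, then (2.4) gives
$$\Pi\ge\big(\eta^2\Delta^2/(32M^2)\big)^{2d}.$$
Case 3 multiplies $\Pi$ by at least $64^d\,32^{-d}\ge2$, and each complete round also doubles it. By (2.2), the phase contains $O(d\log(dM^2/\Delta))$ rounds. Each has at most $N=O(d^4)$ iterations, so the phase ends after $O(d^5\log(dM^2/\Delta))$ iterations.

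Each phase multiplies the gap by at most $1-\eta$. Hence $O(d\log(1/\varepsilon))$ phases start with $\Delta>\varepsilon^2M^2/2$, and they contain $O(d^6\log^2(d/\varepsilon))$ iterations in all. Afterwards $\bar F-D_k\le\varepsilon^2M^2/2$, and (1.5) gives the first estimate.

The points $y_k$ and $\bar y$ lie within distance $M$ of $x$, where $F$ is $2M$-Lipschitz. Thus
$$f(y_k)-\varphi_k(y_k)=F(y_k)-D_k\le2\varepsilon M^2+\tfrac12\varepsilon^2M^2.\qquad\square$$

We now restore the descent test, and restart Algorithm 4.1 at each new prox-center.

**Corollary 4.3.** *Let $f$ be as above. For arbitrary $z\in\mathbb R^d$ and $\varepsilon>0$, set*
$$R:=\|x_1-z\|,\qquad L:=\log\Big(2d+\frac{R^2/t_1+t_1M^2}\varepsilon\Big).$$
*A center with $f(x_n)\le f(z)+\varepsilon$ is reached after at most*

(i) *$C_md^6L^3$ oracle calls if $t_{n+1}=2t_n$;*

(ii) *$C_md^6L^2\,[1+(R^2/t_1+MR)/\varepsilon]$ oracle calls if $t_n\equiv t_1$.*

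*The constant $C_m$ depends only on $m$.*

**Proof.** Set $r_n:=f(x_n)-f(z)$ and $E:=R^2/t_1+2MR/m$. At a descent-step, $l_k(z)\le f(z)$ and (1.1) give, as in [1, Lemma 1.1],
$$\frac{\|x_{n+1}-z\|^2-\|x_n-z\|^2}{2t_n}\le f(z)-\varphi_k(x_{n+1})\le\frac{r_n-r_{n+1}}m-r_n.$$
Consider the indices with $r_n>\varepsilon$. In case (i), the quantity $\|x_n-z\|^2/t_n+r_n/m$ is multiplied at each descent-step by at most $\max\{\frac12,1-m\}$. So there are $O(L)$ such indices. In case (ii), summation shows that there are at most $E/\varepsilon$. In both cases they satisfy $\|x_n-z\|^2\le t_nE$ and $\varepsilon\le E$.

For such an index, evaluate the prox-objective at $x_n+(\varepsilon/E)(z-x_n)$. This shows that $f(x_n)-\varphi_k(y_k)\ge\varepsilon^2/(2E)$ for all $k$. So (1.1) holds as soon as
$$f(y_k)-\varphi_k(y_k)\le(1-m)\varepsilon^2/(2E).$$
Since $\log(t_n/t_1)=O(L)$, Theorem 4.2 guarantees this within $O(d^6L^2)$ calls. □

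**Remark 4.4.** These bounds count oracle calls. Although its models have three pieces, the rule stores all the cuts at the current center and solves one quadratic program per iteration to obtain $p_k$. The constants are very large, and we make no claim of numerical efficiency. Nor do we claim that the power of $d$ is best possible.

## 5. Lower bounds

The method of centers of gravity computes $\bar y$ at a linear rate [14]. Condition (1.2) rules this out, for the following reason. A cut of small slope can force the maximal choice and destroy the whole reserve. After that, the distance which the trial points may explore grows only by a constant factor per iteration. In the plane, this can happen infinitely often.

**Theorem 5.1.** *There are a Lipschitz convex function $f$ on $\mathbb R^2$, an oracle and a point $x$ with the following property. For $t=1$ and with the descent test suppressed, every black-box rule started at $x$ satisfies*
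$$\|y_k-\bar y\|\ge\tfrac12\exp(-10\sqrt k)\qquad\text{for all }k\ge1.$$

**Proof.** *The function.* Let $\theta:=2^{-10}$, $\tau_i:=\theta^i$ and $\psi(s):=|s|^{3/2}$. For $i\ge0$, define
$$\xi_i:=(-1)^i\tau_i,\qquad o_i:=(\xi_i,\psi(\xi_i)),\qquad \nu_i:=\langle(-\psi'(\xi_i),1),\cdot-o_i\rangle,\qquad R_i:=\tau_i^{3/2}/100.$$
Note that $\|\nabla\nu_i\|\le2$. Introduce the affine *pieces*
$$\ell_i:=-\langle o_i,\cdot\rangle-\tau_i^2\quad(i\ge1),\qquad\ell_{ij}:=\ell_i+\kappa_j(r_{ij}-\nu_i)\quad(i\ge2,\ 1\le j\le i),$$
where $\kappa_j:=2000\cdot32^{-j}$ and $r_{ij}:=8^{j-i}R_i$. Then
$$\kappa_jr_{ij}=20\cdot4^{i-j}\tau_i^2.\tag{5.1}$$
List the pieces in the order $\ell_1,\ell_2,\ell_{21},\ell_{22},\ell_3,\ell_{31},\ell_{32},\ell_{33},\ell_4,\dots$ Their slopes are bounded.

Let $F$ be the supremum of the pieces plus $\frac12\|\cdot\|^2$. Take $x:=o_0$ and $f:=F-\frac12\|\cdot-x\|^2$, which is convex and Lipschitz. Wherever some piece is active, the oracle uses one, so that $q_k$ is this piece plus $\frac12\|\cdot\|^2$.

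Since $\ell_i\to0$ pointwise, $F\ge\frac12\|\cdot\|^2$. Since $\nu_i(0)=\frac12\tau_i^{3/2}>R_i$, all pieces are negative at $0$. Hence $\bar y=0$.

*Comparison of the pieces.* Let $B_i$ be the closed ball with center $o_i$ and radius $2R_i$. On $B_i$ we have $|\langle o_l,\cdot\rangle|\le3\tau_l\tau_i$ for all $l$, and $\langle o_i,\cdot\rangle>0$. Also $\langle o_{i+1},o_i\rangle=-\theta\tau_i^2+\theta^{3/2}\tau_i^3$. These facts give, on $B_i$,
$$\begin{gathered}\ell_l\le-\tfrac12\tau_l^2\quad(l<i),\qquad-4\tau_i^2\le\ell_i<0,\\ \tfrac12\theta\tau_i^2\le\ell_{i+1}\le\tau_i^2,\qquad\ell_l\le3\theta^2\tau_i^2\quad(l>i+1).\end{gathered}\tag{5.2}$$
Thus $\ell_i$ exceeds $\ell_1,\dots,\ell_{i-1}$ there, and $\ell_{i+1}$ exceeds every other $\ell_l$. Next, for $l\ne i$,
$$\nu_l(o_i)\ge\tau_i^{3/2}+\tfrac12\tau_l^{3/2}-\tfrac32\tau_l^{1/2}\tau_i\ge\tfrac13\max\{\tau_i,\tau_l\}^{3/2}>4R_i+R_l.$$
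Therefore
$$\ell_{lj}<\ell_l\quad\text{on }B_i\qquad\text{for }l\ne i.\tag{5.3}$$

*The oracle never skips a piece of the list.* By (5.2) and (5.3), it returns $\ell_1$ at $y_0=o_0$. The inequality $a_1\le q_0$ forces $y_1=o_1$, where it returns $\ell_2$.

Write $\ell_{i0}:=\ell_i$ and $r_{i0}:=0$. Suppose that the calls at $y_0,\dots,y_{k-1}$ have returned exactly the pieces up to $\ell_{ij}$, where $i\ge2$ and $0\le j\le i$. The paraboloid $\ell_i+\frac12\|\cdot\|^2$ has vertex $o_i$; call its height $E_i$. It is one of $q_1,\dots,q_{k-1}$, so (1.4) and the monotonicity of the heights give $D_k\ge E_i$.

Consider $z:=o_i+(0,r_{ij})\in B_i$, where $\nu_i(z)=r_{ij}$. By (5.2) and (5.3), no piece returned so far exceeds $\ell_i$ at $z$. Hence
$$D_k+\tfrac12\|z-y_k\|^2=a_k(z)\le\Phi_{k-1}(z)=E_i+\tfrac12r_{ij}^2.$$
It follows that $\|y_k-z\|\le r_{ij}$. In particular $y_k\in B_i$ and $\nu_i(y_k)\le3r_{ij}$.

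If $j=i$, then (5.2) and (5.3) show that no piece after $\ell_{i+1}$ is active at $y_k$.

If $j<i$, then $\nu_i(y_k)\le\frac12r_{i,j+1}$. By (5.1) and (5.2),
$$(\ell_{i,j+1}-\ell_i)(y_k)\ge10\tau_i^2>(\ell_{i+1}-\ell_i)(y_k).$$
For $j'>j+1$, the difference $\ell_{i,j+1}-\ell_{ij'}$ is a decreasing function of $\nu_i$. Its value at $y_k$ is therefore at least $\frac12\kappa_{j+1}r_{i,j+1}-\kappa_{j'}r_{ij'}$, which is positive by (5.1). So no piece after $\ell_{i,j+1}$ is active at $y_k$, and the induction is complete.

*Conclusion.* For $i\ge2$, the piece $\ell_i$ has rank $i(i+1)/2-1\ge i^2/2$ in the list. Hence every $y_k$, $k\ge1$, lies in some $B_i$ with $i\le\sqrt{2k}$. Consequently
$$\|y_k\|\ge\tfrac12\tau_i\ge\tfrac12\,2^{-10\sqrt{2k}}\ge\tfrac12\exp(-10\sqrt k).\qquad\square$$

Adding variables on which $f$ does not depend extends the example to any $d\ge2$. Together with Theorem 4.2, this shows that the best black-box rule needs $\Theta(\log^2(1/\varepsilon))$ null-steps in each such dimension.

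With a constant prox-parameter and fixed $d$, Corollary 4.3(ii) replaces the bound $O(\varepsilon^{-3})$ of [10, 3] by $O(\varepsilon^{-1}\log^2(1/\varepsilon))$. We end by showing that no dimension-free improvement exists. The example adds a linear term to the classical max-function of [14].

**Proposition 5.2.** *Let $\bar t>0$ and $0<\varepsilon<\min\{1,1/\bar t\}$, and set*
$$K:=\Big\lceil\frac m{2(1-m)\bar t\varepsilon^3}\Big\rceil.$$
*There are an oracle and a $\sqrt2$-Lipschitz convex function on $\mathbb R^{1+K}$, with a minimum point at distance $2$ from $x_1=0$, having the following property. With any black-box rule and any $t_n\le\bar t$, possibly chosen on line, Algorithm 1.1 makes at least $K$ calls to reach a center with $f(x_n)\le\min f+\varepsilon$.*

**Proof.** For $(\xi,v)\in\mathbb R\times\mathbb R^K$, let
$$f(\xi,v):=\max\{-2\varepsilon,\ -\varepsilon\xi+\max_iv^i\},$$
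with an oracle returning an active piece. The point $(2,0)$ is optimal. Suppose that the first $\varepsilon$-optimal center $x_{n+1}=(\xi_{n+1},v_{n+1})$ is reached in fewer than $K$ calls.

By induction on these calls, every cut is one of the linear functions $-\varepsilon\xi+v^i$. Indeed, if this holds so far, (1.3) shows that the next trial point is $x_l+t_l(\varepsilon,-w)$, where $x_l$ is the current center and $w$ is a probability vector supported on the indices already returned. At this point $v\le0$, and some coordinate of $v$ is zero. Moreover $\xi_l<1$, so $\xi<2$ and $f=-\varepsilon\xi>-2\varepsilon$ there.

The aggregate lies below a maximum of linear functions, so it is nonpositive at the origin. At the $l$th descent-step we therefore have $\varphi_k(x_{l+1})\le-\varepsilon\xi_{l+1}+\langle w,v_{l+1}\rangle$, while $f$ decreases by $t_l\varepsilon^2$. The test (1.1) gives $-\langle w,v_{l+1}\rangle\le(1-m)t_l\varepsilon^2/m$. Hence
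$$\|v_{l+1}\|^2-\|v_l\|^2\le-2t_l\langle w,v_{l+1}\rangle\le\frac{2(1-m)}m\,\bar t\,t_l\varepsilon^2.$$
Now $\|v_{n+1}\|_1=\sum_{l\le n}t_l=\xi_{n+1}/\varepsilon\ge1/\varepsilon$. The number of nonzero coordinates of $v_{n+1}$ is thus at least
$$\frac{\|v_{n+1}\|_1^2}{\|v_{n+1}\|^2}\ge\frac m{2(1-m)\bar t\varepsilon^3}>K-1.$$
Each of them required an oracle call, a contradiction. □
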